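\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\con}{\mathcal{C}}
\newcommand{\ass}{\mathcal{A}}
\newcommand{\gar}{\mathcal{G}}
\newcommand{\Bh}{\mathfrak{B}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Exact compositional verification of contracts for\\ linear systems in driving variable form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

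\begin{abstract}
Besselink, Johansson, and van der Schaft characterized when a known linear system in driving variable form implements an assume/guarantee contract. This paper extends their result to compositions, by variable sharing, of any number of such systems of which only the contracts are known. The assumptions may depend on each other circularly. We give a necessary and sufficient condition under which every such composition implements a prescribed contract, and show that it is decidable for matrices over $\Q$. It can be checked in polynomial time if all local assumptions can be discharged at the level of transfer matrices, which includes the original setting, or if the prescribed guarantees ask for no additional smoothness. In general the problem is coNP-hard, already for two components. The results are illustrated on two coupled vehicles.
\end{abstract}

\section{Introduction}
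An assume/guarantee contract states what a component has to deliver and in which environments it has to do so. Contracts thereby allow the parts of a large system to be developed independently \cite{benveniste}. For continuous-time linear systems, Besselink, Johansson, and van der Schaft \cite{bjs} take assumptions and guarantees to be systems in driving variable form and compare systems by simulation. Their main result \cite[Theorem~6]{bjs} is a necessary and sufficient geometric condition under which a system implements a contract.

That condition requires a model of the system. In a modular design, however, some or all of the components are known only through their contracts. Tools for this situation are left in \cite{bjs} as future work.

This paper removes the need for a model. We say that contracts $\con_1,\dots,\con_N$ \emph{entail} a contract $\con_0$ if every composition of their implementations implements $\con_0$. The problem solved in \cite[Theorem~6]{bjs} is the case in which $N=1$ and $\con_1$ has trivial assumptions. The contributions are as follows.

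First, we give three conditions on subspaces and modules that imply entailment. For matrices over $\Q$, they can be checked in polynomial time. The first two are necessary and sufficient for the guarantees to hold along all smooth trajectories, whatever the contracts are. The three together are necessary and sufficient for entailment in two classes of problems, one of which contains that of \cite{bjs}.

Second, we characterize entailment without any restriction on the contracts. If the first two conditions hold, it suffices to test single chains of integrators whose length is bounded by a computable function of the dimensions. Entailment is therefore decidable for matrices over $\Q$.

Third, we show that the general problem is at least as hard as deciding that a system of real quadratic equations has no solution, already for $N=2$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test is exact for all contracts.

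The closest related work is \cite{shali_series}, which gives a sufficient condition for series interconnections of simulation-based contracts. Series and feedback compositions of behavioral contracts are developed in \cite{shali_comp}, and a circular rule for simulation of feedback interconnections is proved in \cite{kerber}. These works treat components with designated inputs. We keep the model class of \cite{bjs}, which has none, and our necessity statements refer to that class. Networks of discrete-time contracts given by inequalities are verified by linear programming in \cite{sharf}. We know of no earlier decision procedure for entailment of the contracts of \cite{bjs}.

The bound on the chains of integrators adapts the method of Lipshitz \cite{lipshitz} for linear divisibility constraints over the integers. Pheidas \cite{pheidas} proved the analogous decidability result for polynomial rings. We prove in full the version needed here, which preserves comparisons of degrees and gives a uniform degree bound.

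Section~\ref{sec_sys} describes simulation by two invariants. Section~\ref{sec_comp} defines entailment and reduces it to two families of test systems. The main results are in Section~\ref{sec_main}, followed by an example in Section~\ref{sec_ex} and conclusions in Section~\ref{sec_concl}.

\textit{Notation.} Let $\F=\R(s)$ and $\partial=d/dt$. The degree of a rational function is that of its numerator minus that of its denominator, with $\deg 0=-\infty$. The degree of a vector or matrix is the largest degree of its entries. The ring of proper rational functions is $\Oc=\{a\in\F:\deg a\le0\}$. A \emph{prime} is a monic irreducible $\pi\in\R[s]$. Its exponent in $a\in\F$ is $v_\pi(a)$, with $v_\pi(0)=\infty$; for a vector we take the minimum over the entries. We put $\Oc_\pi=\{a\in\F:v_\pi(a)\ge0\}$ and write $a\mid b$ if $b\in a\R[s]$. For a polynomial matrix $R$, $\ker R$ is its kernel over $\F$, whereas $\ker R(\partial)$ is the space of smooth solutions of $R(\partial)w=0$ on $[0,\infty)$. Statements on algorithms refer to system matrices over $\Q$ and to bit complexity.

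\section{Systems in driving variable form}\label{sec_sys}
All systems in this paper have the form
\begin{align}
\Sigma:\quad \dot x=Ax+Gd,\quad w=Cx,\quad 0=Hx,
\label{eq_sys}
\end{align}
with finite-dimensional state $x\in\Xc$ and driving variable $d$, and external variable $w\in\R^q$. The consistent subspace $\Vc^*$ is the largest subspace $\Vc\subset\ker H$ with $A\Vc\subset\Vc+\im G$.

We use simulation in the algebraic form of \cite[Lemma~1]{bjs}, see also \cite{schaft}. Thus $\Sigma_1\preccurlyeq\Sigma_2$ if some subspace $\Sc\subset\Vc_1^*\times\Vc_2^*$ projects onto $\Vc_1^*$ and has the following property. For all $(x_1,x_2)\in\Sc$ we have $C_1x_1=C_2x_2$, and for every $d_1$ with $A_1x_1+G_1d_1\in\Vc_1^*$ there is a $d_2$ with
\begin{align}
(A_1x_1+G_1d_1,\,A_2x_2+G_2d_2)\in\Sc.
\label{eq_sim}
\end{align}
The composition $\Sigma_1\otimes\Sigma_2$ consists of the equations of both systems and the constraint $C_1x_1=C_2x_2$. This common value is its external variable.

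Let $\Bh(\Sigma)$ be the set of functions $w$ that arise from smooth solutions $(x,d)$ of (\ref{eq_sys}) on $[0,\infty)$. A \emph{rational solution} is a pair $(x,d)$ of vectors over $\F$ with $d$ proper, $sx=Ax+Gd$, and $Hx=0$. Define
\[
\Mc(\Sigma)=\{Cx:(x,d)\text{ is a rational solution}\}.
\]
This is an $\Oc$-module of strictly proper vectors. It records how many integrations separate $w$ from the driving variable. The next lemma collects consequences of standard arguments from geometric control and model matching.

\begin{lemma}\label{lem_inv}
The following hold.
\begin{enumerate}
\item $\Bh(\Sigma_1\otimes\Sigma_2)=\Bh(\Sigma_1)\cap\Bh(\Sigma_2)$, and likewise for $\Mc$.
\item $\Sigma_1\preccurlyeq\Sigma_2$ if and only if $\Bh(\Sigma_1)\subset\Bh(\Sigma_2)$ and $\Mc(\Sigma_1)\subset\Mc(\Sigma_2)$.
\item There are a polynomial matrix $R$ and a matrix $P$ over $\F$ such that $\Bh(\Sigma)=\ker R(\partial)$ and
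\[
\Mc(\Sigma)=\{m\in\ker R:\deg Pm\le0\}.
\]
Their sizes, and the degrees of their numerators and denominators, are polynomially bounded in the dimensions of $\Sigma$. They can be computed in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1 is immediate from the definitions.

For the rest, we first remove the constraints. Smooth solutions remain in $\Vc^*$. A rational solution $x=\sum_{k\ge1}\xi_ks^{-k}$, $d=\sum_{k\ge0}\delta_ks^{-k}$ satisfies
\begin{align}
\xi_1=G\delta_0,\quad \xi_{k+1}=A\xi_k+G\delta_k,\quad H\xi_k=0,
\label{eq_laurent}
\end{align}
so the span of the $\xi_k$ lies in $\Vc^*$ too. Choose $F$ with $(A+GF)\Vc^*\subset\Vc^*$ and an injective $L$ with image $\{d:Gd\in\Vc^*\}$. Restricting to $\Vc^*$ and substituting $d=Fx+L\tilde d$ changes neither $\Bh$, nor $\Mc$, nor simulation. We may thus assume that $H=0$. Then $\Mc(\Sigma)$ is generated by the columns of $T=C(sI-A)^{-1}G$.

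2) Let $\Sigma_1\preccurlyeq\Sigma_2$. In (\ref{eq_sim}), $d_2$ can be chosen linearly in $(x_1,x_2,d_1)$. This defines a linear system on $\Sc$ with input $d_1$, whose smooth and rational solutions give the two inclusions.

Conversely, assume the inclusions and let $\Sc$ be the consistent subspace of $\Sigma_1\otimes\Sigma_2$. Each free response of $\Sigma_1$ belongs to $\Bh(\Sigma_2)$, so $\Sc$ projects onto $\Xc_1$. For each constant $d_1$ there is a proper $d_2$ with $T_1d_1=T_2d_2$. By (\ref{eq_laurent}) for the composition, $(G_1d_1,G_2d_2(\infty))\in\Sc$. At every point of $\Sc$, (\ref{eq_sim}) holds for some pair $(d_1,d_2)$. Adding a vector of the form just found changes $d_1$ to any prescribed value.

3) Let the rows of $[\,Y\;\;R\,]$ generate the polynomial left kernel of the pencil
\[
\begin{bmatrix}sI-A&-G\\ C&0\end{bmatrix}.
\]
By the Kronecker form \cite{gantmacher}, this kernel is generated by its elements of degree at most $\dim\Xc+q$, which are found by linear algebra. Elimination of $(x,d)$ gives $\Bh(\Sigma)=\ker R(\partial)$, see \cite[Chapter~6]{polderman}, and over $\F$ it gives $\ker R=\im T$.

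Take a nonsingular submatrix $T_{IJ}$ of maximal size. While $T_{IJ}^{-1}T_{I\bullet}$ has an improper entry, exchange the corresponding columns. By Cramer's rule this raises $\deg\det T_{IJ}$, so there are polynomially many exchanges. At the end, the columns indexed by $J$ form an $\Oc$-basis of $\Mc(\Sigma)$. Put $Pm=T_{IJ}^{-1}m_I$, or $P=0$ if $T=0$.
\end{proof}

A polynomial vector $m$ lies in $\ker R$ exactly when $m(\partial)z\in\Bh(\Sigma)$ for all smooth $z$. Hence any kernel representation of $\Bh(\Sigma)$ can serve as $R$.

\section{Contracts and system composition}\label{sec_comp}
A contract is a pair $\con=(\ass,\gar)$ of systems (\ref{eq_sys}). A system $\Sigma$ implements it if $\mathcal{E}\otimes\Sigma\preccurlyeq\gar$ for all $\mathcal{E}\preccurlyeq\ass$. By \cite[Lemma~5]{bjs}, this is equivalent to $\ass\otimes\Sigma\preccurlyeq\gar$. We fix contracts $\con_i=(\ass_i,\gar_i)$, $i=0,\dots,N$, with $N\ge1$.

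\begin{definition}
The contracts $\con_1,\dots,\con_N$ entail $\con_0$ if $\Sigma_1\otimes\dots\otimes\Sigma_N$ implements $\con_0$ whenever $\Sigma_i$ implements $\con_i$ for $i=1,\dots,N$.
\end{definition}

\begin{remark}\label{rem_known}
The system $\top$ given by $\dot w=d$ simulates every system. The implementations of $(\top,\Sigma)$ are the systems simulated by $\Sigma$. Hence $(\top,\Sigma)$ entails $\con_0$ if and only if $\Sigma$ implements $\con_0$, and known components can be mixed freely with unknown ones. Entailment of $(\ass_0,\ass_j)$ by the local contracts other than $\con_j$ expresses that component $j$ always receives a compatible environment.
\end{remark}

Let $(R_i,P_i^a)$ and $(Q_i,P_i^g)$ represent $\ass_i$ and $\gar_i$ as in Lemma~\ref{lem_inv}, and write $\Mc_i^a=\Mc(\ass_i)$ and $\Mc_i^g=\Mc(\gar_i)$. By that lemma, $\Sigma$ implements $\con_i$ if and only if
\begin{align}
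\Bh(\Sigma)\cap\ker R_i(\partial)&\subset\ker Q_i(\partial),\tag{B$_i$}\\
\Mc(\Sigma)\cap\Mc_i^a&\subset\Mc_i^g.\tag{M$_i$}
\end{align}
A \emph{counterexample} is a system that implements $\con_1,\dots,\con_N$ but not $\con_0$. Entailment holds if and only if there is none. Indeed, a composition of implementations implements all of $\con_1,\dots,\con_N$, and $\Sigma\otimes\dots\otimes\Sigma$ has the same invariants as $\Sigma$.

Two families of systems will be used as candidates. Let $w$ be a Bohl function, i.e., one with a rational Laplace transform. Denote by $\mu(w)$ the monic polynomial $\mu$ of least degree with $\mu(\partial)w=0$, and define $\mu(\Kc)$ likewise for a finite-dimensional space $\Kc$ of such functions. The autonomous system $\Sigma_w$ has state space $\R[\partial]w$, with $A=\partial$, $G=0$, $H=0$, and $C$ the evaluation at $t=0$. It satisfies $\Bh(\Sigma_w)=\R[\partial]w$ and $\Mc(\Sigma_w)=0$.

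For $0\ne m\in\R[s]^q$ and an integer $\nu>\deg m$, the \emph{chain} of length $\nu$ is
\[
\Sigma_{m,\nu}:\quad \partial^\nu z=d,\quad w=m(\partial)z,
\]
with scalar $z$ and state $(z,\dots,\partial^{\nu-1}z)$. It satisfies $\Bh(\Sigma_{m,\nu})=\im m(\partial)$ and $\Mc(\Sigma_{m,\nu})=\Oc s^{-\nu}m$.

\begin{lemma}\label{lem_test}
The following hold.
\begin{enumerate}
\item $\Sigma_w$ implements $\con_i$ if and only if
\begin{align}
\mu(Q_i(\partial)w)\mid\mu(R_i(\partial)w).
\label{eq_adm}
\end{align}
\item $\Sigma_{m,\nu}$ implements $\con_i$ if and only if the greatest common divisor of the entries of $R_im$ divides all entries of $Q_im$ and, in case $R_im=0$,
\begin{align}
\deg P_i^gm\le\max\{\nu,\deg P_i^am\}.
\label{eq_chain}
\end{align}
\item If a counterexample violates (B$_0$), there is a counterexample $\Sigma_w$ with $R_0(\partial)w=0$ and $Q_0(\partial)w\ne0$. If one violates (M$_0$), there is a counterexample $\Sigma_{m,\nu}$ with $s^{-\nu}m\in\Mc_0^a\setminus\Mc_0^g$.
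\end{enumerate}
\end{lemma}
\begin{proof}
1) Here (M$_i$) is trivial, and (B$_i$) says that every polynomial annihilating $R_i(\partial)w$ annihilates $Q_i(\partial)w$.

2) Let $g$ be the greatest common divisor, with $g=0$ if $R_im=0$. Then $(R_im)(\partial)z=0$ is equivalent to $g(\partial)z=0$, so (B$_i$) is the stated divisibility. If $R_im\neq0$, the left side of (M$_i$) is zero. If $R_im=0$ and $Q_im=0$, it consists of the vectors $cm$ with $\deg c\le-\max\{\nu,\deg P_i^am\}$. This gives (\ref{eq_chain}).

3) Let $\Sigma$ be the counterexample. By the Smith form, an inclusion between kernels of polynomial differential operators holds as soon as it holds for Bohl functions. So a failure of (B$_0$) is witnessed by a Bohl function $w$, and $\Sigma_w\preccurlyeq\Sigma$ by Lemma~\ref{lem_inv}. A failure of (M$_0$) is witnessed by a strictly proper vector $m/e$, with $m$ and $e$ polynomial. For $\nu=\deg e$, the function $s^\nu/e$ is a unit of $\Oc$. Hence $s^{-\nu}m$ is a witness too, and $\Sigma_{m,\nu}\preccurlyeq\Sigma$ by Lemma~\ref{lem_inv}. Finally, every system simulated by $\Sigma$ implements $\con_1,\dots,\con_N$.
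\end{proof}

\section{Verification of entailment}\label{sec_main}
The test for entailment consists of three recursions.

The first is forward chaining over $\F$. Start with $\Uc=\ker R_0$ and $I=\emptyset$. While some $i\in\{1,\dots,N\}\setminus I$ satisfies $R_i\Uc=0$, add $i$ to $I$ and replace $\Uc$ by $\Uc\cap\ker Q_i$. The final space $\Uc^*$ and set $I$ do not depend on the order of the steps. The contracts $\con_i$ with $i\in I$ are called \emph{discharged}. The first condition is
\begin{align}
Q_0\,\Uc^*=0.
\label{eq_U}
\end{align}

Suppose that (\ref{eq_U}) holds. For $i\in I$, each row of $R_i$ is an $\F$-linear combination of rows of $R_0$ and of the $Q_j$ that were used before step $i$. Each row of $Q_0$ is a combination of rows of $R_0$ and of the $Q_j$, $j\in I$. Let $p$ be a monic common denominator of the coefficients. Let $D\ge0$ bound the degrees of all $R_i$ and $Q_i$, $0\le i\le N$, let $r$ be $q$ plus their total number of rows, and put $\ell=r((q+1)D+1)$.

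The second recursion runs over finite-dimensional spaces of Bohl functions and uses all local contracts, discharged or not. With $\mu_i^j=\mu(R_i(\partial)\Kc^j)$, it reads
\begin{align*}
\Kc^0&=\{w:p(\partial)^\ell w=0,\ R_0(\partial)w=0\},\\
\Kc^{j+1}&=\{w\in\Kc^j:\mu_i^j(\partial)Q_i(\partial)w=0,\ 1\le i\le N\}.
\end{align*}
It becomes stationary at a space $\Kc^*$. The second condition is
\begin{align}
Q_0(\partial)\,\Kc^*=0.
\label{eq_K}
\end{align}

The third recursion is
\[
\Lc^0=\Uc^*\cap\Mc_0^a,\qquad
\Lc^{j+1}=\Lc^j\cap\bigcap_{i\in I}s^{\alpha_i^j}\Mc_i^g,
\]
where $\alpha_i^j$ is the least integer $\alpha\ge0$ with $\Lc^j\subset s^\alpha\Mc_i^a$. It exists because $\Lc^j$ is a finitely generated $\Oc$-module in $\ker R_i$. The $\alpha_i^j$ do not increase with $j$, so the recursion becomes stationary at a module $\Lc^*$. The third condition is
\begin{align}
\Lc^*\subset\Mc_0^g.
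\label{eq_L}
\end{align}

The main result can now be stated.

\begin{theorem}\label{thm_main}
For any contracts $\con_0,\dots,\con_N$, the following hold.
\begin{enumerate}
\item Conditions (\ref{eq_U}) and (\ref{eq_K}) hold if and only if
\[
\Bh(\ass_0\otimes\Sigma_1\otimes\dots\otimes\Sigma_N)\subset\Bh(\gar_0)
\]
for all implementations $\Sigma_i$ of $\con_i$, $1\le i\le N$. In particular, they are necessary for entailment.
\item Conditions (\ref{eq_U})--(\ref{eq_L}) imply that $\con_1,\dots,\con_N$ entail $\con_0$. They are equivalent to entailment if
\begin{enumerate}
\item[(i)] all of $\con_1,\dots,\con_N$ are discharged, or
\item[(ii)] $\Mc_0^g$ contains all strictly proper vectors in $\ker Q_0$.
\end{enumerate}
\item For matrices over $\Q$, (\ref{eq_U})--(\ref{eq_L}) can be checked in polynomial time.
\item There is a number $\beta$, computable from $N$ and the dimensions of the systems alone, such that entailment holds if and only if (\ref{eq_U}) and (\ref{eq_K}) hold and no chain of length at most $\beta$ is a counterexample. For matrices over $\Q$, entailment is decidable.
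\end{enumerate}
\end{theorem}
\begin{proof}
Statements 1--3 are proved in Appendix~A and statement 4 in Appendix~B.
\end{proof}

\begin{remark}
A contract $(\top,\Sigma)$ has $R_i=0$ and is always discharged. By Remark~\ref{rem_known}, case (i) therefore contains the verification problem of \cite[Theorem~6]{bjs}. It also contains every cascade in which $\ass_0\otimes\gar_1\otimes\dots\otimes\gar_{i-1}\preccurlyeq\ass_i$ for all $i$. If $\ass_0$ is autonomous, then $\ker R_0=0$ and (i) holds for arbitrary local contracts.

Case (ii) says that $\gar_0$ asks for no smoothness beyond that forced by its differential equations. It places no restriction on $\ass_0$ or on the local contracts. It holds for autonomous guarantees and for guarantees $\dot w=d$, $0=Hw$, such as the spacing policy in \cite[Section~V]{bjs}.
\end{remark}

Some restriction is needed for an exact polynomial-time test, as the next result shows.

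\begin{theorem}\label{thm_hard}
From a system of quadratic equations with integer coefficients one can construct, in polynomial time, contracts $\con_0,\con_1,\con_2$ such that $\con_1,\con_2$ entail $\con_0$ if and only if the equations have no real solution. Hence entailment with $N=2$ is $\forall\R$-hard, and in particular coNP-hard.
\end{theorem}
\begin{proof}
Write the equations in $\xi\in\R^n$, $n\ge1$, as $L(1,\xi,\eta)=0$, where $L$ is linear and $\eta_{jk}=\xi_j\xi_k$. Let $w=(e,x,y)\in\R^{1+n+n^2}$. Define $R_1w=e$, $Q_1w=w$, and
\[
R_2w=s^ne-\sum_{k=1}^n s^{k-1}x_k.
\]
Let $Q_2w$ consist of $Lw$ and the entries $s^nx_j-\sum_k s^{k-1}y_{jk}$, $1\le j\le n$. Each of these four kernels is the smooth behavior of a system $\partial^{n+1}w=d$ with an algebraic constraint on its state. This defines $\con_1$ and $\con_2$. Take $\ass_0=\top$, and let $\gar_0$ be given by $\ddot e=d_e$, $\dot x=d_x$, $\dot y=d_y$.

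Condition (B$_0$) always holds, so by Lemma~\ref{lem_test} only chains need to be considered. Let $m=(e,x,y)$ be a nonzero polynomial vector and $\nu>\deg m$. By (\ref{eq_chain}), $\Sigma_{m,\nu}$ fails to implement $\con_0$ if and only if $\deg e=\deg m=\nu-1$. Such a chain implements $\con_1$ if and only if $e$ divides all entries of $m$, that is, $m=e\cdot(1,\xi,\eta)$ with $\xi$ and $\eta$ real. It then implements $\con_2$ if and only if the monic polynomial $s^n-\sum_k\xi_ks^{k-1}$ divides all $\xi_js^n-\sum_k\eta_{jk}s^{k-1}$ and the constants $L(1,\xi,\eta)$. This means that $\eta_{jk}=\xi_j\xi_k$ and $L(1,\xi,\eta)=0$.

The last claim follows because real solvability of quadratic equations is complete for the class $\exists\R\supset\mathrm{NP}$, see \cite{schaefer}.
\end{proof}

\begin{remark}
The bound $\beta$ cannot be polynomial. Let $w=(e,x_1,\dots,x_n)$ and take the local contracts
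\begin{align*}
e=0&\Rightarrow w=0,& x_j=0&\Rightarrow x_{j+1}=0,\\
\dot e=0&\Rightarrow x_1=0,& x_j+e=0&\Rightarrow x_{j+1}=0,
\end{align*}
for $1\le j<n$, with assumptions on the left and guarantees on the right. Let $\con_0$ be as in the last proof, with $x_n$ as the twice integrated variable. In a chain that is a counterexample, the $\xi_j=x_j/e$ are polynomials with $\xi_n\ne0$, $s\mid\xi_1$, and $\xi_j(\xi_j+1)\mid\xi_{j+1}$. So its length exceeds $2^{n-1}$. The choice $e=1$, $x_1=s$, $x_{j+1}=x_j(x_j+1)$ gives a counterexample of length $2^{n-1}+1$.
\end{remark}

\section{Illustrative example}\label{sec_ex}
Consider two vehicles whose controllers react to each other, and let $w=(e_1,e_2)$ collect their spacing errors. No models are available. The first supplier guarantees $e_1=0$ under the assumption that $e_2$ is constant. The second guarantees $e_2=0$ under the assumption that $e_1=0$. We wish to exclude constant offsets and linear drift. Thus $\ass_0$ is given by $\ddot w=0$ and $\gar_0$ by $w=0$, and
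\[
R_1=[\,0\;\;s\,],\quad Q_1=R_2=[\,1\;\;0\,],\quad Q_2=[\,0\;\;1\,].
\]

The assumptions are circular, and neither follows from $\ass_0$. Reasoning about individual trajectories fails as well. The trajectory $e_1=e_2=t$ meets $\ass_0$, violates $\gar_0$, and satisfies both local implications vacuously.

Since $\ker R_0=0$, both contracts are discharged and (\ref{eq_U}) and (\ref{eq_L}) hold. We can take $p=s^2$. Write $\Kc_{a,b}$ for the space defined by $\partial^ae_1=0$ and $\partial^be_2=0$. On this space $\mu_1=s^{\max\{b-1,0\}}$ and $\mu_2=s^a$, so the second recursion gives
\[
\Kc_{2,2}\supset\Kc_{1,2}\supset\Kc_{1,1}\supset\Kc_{0,1}\supset\Kc_{0,0}=0.
\]
By Theorem~\ref{thm_main}, every composition of implementations implements $\con_0$. The drifting trajectory is excluded because a system that admits it also admits its derivative, which violates $\con_1$.

If the first supplier instead assumes $e_2=0$, the recursion stops at $\Kc_{2,2}$ and entailment fails. The system $\Sigma_w$ for the constant function $w=(1,1)$ is then a counterexample.

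\section{Conclusions}\label{sec_concl}
The exact verification of contract implementation in \cite{bjs} has been extended to compositions of linear systems that are known only through their contracts. For matrices over $\Q$ the problem is decidable. It is solvable in polynomial time for smooth trajectories and in cases (i) and (ii) of Theorem~\ref{thm_main}, and it is coNP-hard in general.

The precise complexity of the general problem is not determined here. Neither is that of the case in which exactly one contract is not discharged.

\section*{Appendix A. Proof of Theorem~\ref{thm_main}, statements 1--3}
In both appendices, $\Phi$ is a set of at most $M$ rows in $\R[s]^{1\times n}$ of degree at most $D$ that contains the coordinate rows, and $\Delta=nD$. If a row of $\Phi$ is expanded in a basis drawn from $\Phi$, each coefficient $c$ is a quotient of $n\times n$ minors. Hence
\begin{align}
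\deg c\le\Delta,\qquad v_\pi(c)\ge-\Delta\ \text{ for all primes }\pi.
\label{eq_cramer}
\end{align}
The following lemma closes gaps in the way that is used to bound credits in energy games \cite{brim}. The last two recursions of Section~\ref{sec_main} resemble value iteration for such games.

\begin{lemma}\label{lem_gap}
For $m\in\F^n$ and a prime $\pi$, there is an $m'\in\F^n$ with the following properties. The same rows of $\Phi$ vanish at $m$ and at $m'$. For $f,g\in\Phi$,
\[
v_\pi(fm')\le v_\pi(gm')\iff v_\pi(fm)\le v_\pi(gm).
\]
The finite values $v_\pi(fm')$, $f\in\Phi$, lie in an interval of length $(M-1)(\Delta+1)$.
\end{lemma}
\begin{proof}
Suppose that $a<b$ are consecutive finite values of $v_\pi(fm)$ with $b-a>\Delta+1$. Call $f$ small if $v_\pi(fm)\ge b$. Choose a maximal independent set of small rows and extend it to a basis drawn from $\Phi$. Change $m$ by dividing the values of the small basis rows by $\pi$ and keeping those of the other basis rows.

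The value of every small row is then divided by $\pi$. By (\ref{eq_cramer}), the value of any other row changes by a term of valuation at least $b-1-\Delta>a$, so its valuation is unchanged. This shortens one gap by one and preserves the others. Repeat until all gaps are at most $\Delta+1$.
\end{proof}

We will use several times that a vector space over an infinite field is not a finite union of proper subspaces.

1) Call a Bohl function $w$ \emph{admissible} if $R_0(\partial)w=0$ and (\ref{eq_adm}) holds for $1\le i\le N$. By Lemma~\ref{lem_test}, the inclusion in statement 1 holds for all implementations if and only if $Q_0(\partial)w=0$ for all admissible $w$.

Suppose that (\ref{eq_U}) fails. Choose a polynomial $m\in\Uc^*$ such that $Q_0m$ and the $R_im$ of all undischarged contracts are nonzero. Choose $\lambda\in\R$ at which none of these vectors vanishes, and put $w(t)=m(\lambda)\exp(\lambda t)$. For $i\in I$ we have $Q_i(\partial)w=0$, and for the other $i\ge1$ we have $\mu(R_i(\partial)w)=s-\lambda$. So $w$ is admissible and $Q_0(\partial)w\ne0$.

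Suppose that (\ref{eq_U}) holds and (\ref{eq_K}) fails. Let $\mu_i^*=\mu(R_i(\partial)\Kc^*)$. Choose $w\in\Kc^*$ outside the kernel of $Q_0(\partial)$ and outside the kernels of $(\mu_i^*/\pi)(\partial)R_i(\partial)$, for all $i\geq1$ and all primes $\pi\mid\mu_i^*$. Then $\mu(R_i(\partial)w)=\mu_i^*$. By stationarity, $\mu_i^*$ annihilates $Q_i(\partial)w$. Again $w$ is admissible and $Q_0(\partial)w\neq0$.

Conversely, let (\ref{eq_U}) hold and let $w$ be admissible with $Q_0(\partial)w\ne0$. We show that (\ref{eq_K}) fails. Take a prime $\pi\mid\mu(Q_0(\partial)w)$. Then $\pi\mid p$. Otherwise, the Bohl functions $y$ with $\pi\nmid\mu(y)$ would form an $\R[\partial]$-module that contains $y$ whenever it contains $p(\partial)y$. By the choice of $p$ and (\ref{eq_adm}), it would successively contain the entries of $R_i(\partial)w$ and $Q_i(\partial)w$ for $i\in I$, and finally those of $Q_0(\partial)w$.

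Let $m$ be the Laplace transform of $w$. For a polynomial matrix $Z$, the transform of $Z(\partial)w$ is the strictly proper part of $Zm$, so
\begin{align}
v_\pi\big(\mu(Z(\partial)w)\big)=-\min\{0,v_\pi(Zm)\}.
\label{eq_pole}
\end{align}
With $e=1$, it follows for $1\le i\le N$ that
\begin{align}
\begin{gathered}
v_\pi(R_0m)\ge v_\pi(e)>v_\pi(Q_0m),\\
\min\{v_\pi(e),v_\pi(Q_im)\}\ge\min\{v_\pi(e),v_\pi(R_im)\}.
\end{gathered}
\label{eq_order}
\end{align}
Apply Lemma~\ref{lem_gap} to $(m,e)\in\F^{q+1}$, with $\Phi$ given by the coordinates and the rows of all $R_i$ and $Q_i$. After division by its last coordinate, the resulting vector $(m',1)$ satisfies (\ref{eq_order}) and $v_\pi(m')\ge-\ell$.

Let $w'$ be the Bohl function whose transform is the $\pi$-part of the partial fraction expansion of $m'$. Each $\mu(Z(\partial)w')$ is a power of $\pi$, with exponent given by (\ref{eq_pole}) for $m'$. So $w'$ is admissible, $Q_0(\partial)w'\ne0$, and $w'\in\Kc^0$. If $w'\in\Kc^j$, then $\mu(Q_i(\partial)w')\mid\mu(R_i(\partial)w')\mid\mu_i^j$, so $w'\in\Kc^{j+1}$. Thus $w'\in\Kc^*$ and (\ref{eq_K}) fails.

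2) Assume (\ref{eq_U})--(\ref{eq_L}) and let $\Sigma$ implement $\con_1,\dots,\con_N$. It satisfies (B$_0$) by statement 1. Put $\Nc=\Mc(\Sigma)\cap\Mc_0^a$. If $m\in\Nc$ and $R_im=0$ for some $i\ge1$, then $s^{-\alpha}m\in\Mc(\Sigma)\cap\Mc_i^a$ for large $\alpha$, so $Q_im=0$. Hence $\Nc\subset\Uc^*$, that is, $\Nc\subset\Lc^0$. If $\Nc\subset\Lc^j$, then for $i\in I$
\[
s^{-\alpha_i^j}\Nc\subset\Mc(\Sigma)\cap\Mc_i^a\subset\Mc_i^g,
\]
so $\Nc\subset\Lc^{j+1}$. Therefore $\Nc\subset\Lc^*\subset\Mc_0^g$, which is (M$_0$).

For the converse, entailment gives (\ref{eq_U}) and (\ref{eq_K}). In case (ii), (\ref{eq_U}) implies (\ref{eq_L}), since $\Lc^*$ consists of strictly proper vectors in $\Uc^*$.

In case (i), suppose that (\ref{eq_L}) fails, and let $\alpha_i^*$ be the final exponents. Regard $\Lc^*$ as a real vector space. Choose $m\in\Lc^*$ outside $\Mc_0^g$ and outside $s^{\alpha_i^*-1}\Mc_i^a$ for each $i$ with $\alpha_i^*>0$. Clearing the denominator of $m$ gives a chain $\Sigma$ with $\Mc(\Sigma)=\Oc m$. For $i\ge1$ it satisfies (B$_i$), because $Q_im=0$. It satisfies (M$_i$), because
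\[
\Oc m\cap\Mc_i^a=\Oc s^{-\alpha_i^*}m\subset\Mc_i^g
\]
by the choice of $m$ and stationarity. As it violates (M$_0$), it is a counterexample.

3) The first recursion needs polynomially many rank computations for polynomial matrices. By Cramer's rule, $p$ can be taken as a normalized product of at most $N+1$ minors. Ranks and minors are computed by evaluation and interpolation.

The second recursion takes place in the solution space of $p(\partial)^\ell w=0$. This space has dimension $q\ell\deg p$, which bounds the number of steps, and $\partial$ acts on it by a block companion matrix. Each $\mu_i^j$ is a monic divisor of $p^\ell$ in $\Q[s]$ and therefore has polynomial bit size \cite{mignotte}. Since $\mu_i^j\mid\mu_i^{j-1}$, the space $\Kc^{j+1}$ is the intersection of $\Kc^0$ with the kernels of the current operators $\mu_i^j(\partial)Q_i(\partial)$. Bit sizes thus do not accumulate.

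Similarly, $\Lc^{j+1}$ is the set of $m\in\Uc^*$ with $\deg P_0^am\le0$ and $\deg P_i^gm\le\alpha_i^j$ for $i\in I$. If $U$ is a basis matrix of $\Uc^*$, each $\Lc^j$ therefore has the form $\{Uz:\deg Yz\le0\}$, with $Y$ of full column rank. The exchange procedure of Lemma~\ref{lem_inv}, applied to rows, finds a nonsingular square submatrix $Y_0$ with $YY_0^{-1}$ proper. The columns of $UY_0^{-1}$ are a basis of $\Lc^j$, from which the $\alpha_i^j$ and (\ref{eq_L}) are read off. The $\alpha_i^0$ are polynomially bounded, and the recursion is stationary once no exponent decreases. So the number of steps is polynomial.

\section*{Appendix B. Proof of Theorem~\ref{thm_main}, statement 4}
The proof rests on the next lemma. Its plan is that of \cite{lipshitz}: either a linear relation removes a variable, or a solution can be built in stages by the Chinese remainder theorem.

\begin{lemma}\label{lem_small}
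There is a computable function $\beta_0(n,M,D)$ such that, for every $\Phi$ and $m\in\F^n$, some $m'\in\R[s]^n$ of degree at most $\beta_0$ satisfies, for all $f,g\in\Phi$,
\begin{align*}
fm=0&\iff fm'=0,\\
\deg fm\le\deg gm&\iff\deg fm'\le\deg gm',\\
fm\mid gm&\ \Longrightarrow\ fm'\mid gm'.
\end{align*}
\end{lemma}
\begin{proof}
A number is called \emph{bounded} if it is at most a computable function of $(n,M,D)$. A polynomial vector or matrix is called bounded if its degree is. We use induction on $n$, the case $n=0$ being trivial. A bounded threshold $\tau\ge D$ will be fixed in Step 2.

Suppose that $hm=0$ for a nonzero polynomial row $h$ of degree at most $\tau$. Then $m=B\tilde m$, where the columns of the bounded polynomial matrix $B$ form a basis of $\ker h$. Apply the induction hypothesis to $\tilde m\in\F^{n-1}$ and to the rows $fB$, $f\in\Phi$, together with the coordinate rows. Multiplying the result by $B$ gives $m'$.

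From now on, assume that no such $h$ exists. Discard the zero row if it is in $\Phi$. Then $fm\ne0$ for all $f\in\Phi$.

\emph{Step 1: degrees.} Sort $\Phi$ by $\deg fm$, and cut the list wherever consecutive degrees differ by more than $\Delta$. This gives groups $\Phi_1,\dots,\Phi_\kappa$ of increasing degree. Within a group, degrees differ by at most $M\Delta$. Let $W_k$ be the $\F$-span of the first $k$ groups, with $W_0=0$, and let $n_k=\dim W_k$. By (\ref{eq_cramer}), $W_k$ contains no row of a later group.

Choose a basis $x_1,\dots,x_n$ from $\Phi$ such that $x_1,\dots,x_{n_k}$ span $W_k$ for each $k$. Let $b_1,\dots,b_n$ be the columns of the adjugate of the matrix with rows $x_j$. Then $W_kb_j=0$ for $j>n_k$.

For each $k$ there is a bounded polynomial vector $\phi_k$ with $W_{k-1}\phi_k=0$ such that
\begin{align}
\deg f\phi_k-\deg fm\ \text{ is finite and constant on }\Phi_k.
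\label{eq_phi}
\end{align}
To see this, let $a$ be the least value of $\deg fm$ on $\Phi_k$. Define $\phi\in\F^n$ as follows. For $x_j\in\Phi_k$, let $x_j\phi$ be the expansion of $s^{-a}x_jm$ at infinity with all powers below $s^{-\Delta}$ deleted. For the other $j$, let $x_j\phi=0$. Then $\deg x_j(\phi-s^{-a}m)<-\Delta$ for $j\le n_k$. By (\ref{eq_cramer}), all $f\in\Phi_k$ satisfy
\[
\deg f(\phi-s^{-a}m)<0\le\deg(s^{-a}fm).
\]
So $\deg f\phi=\deg fm-a$. Only exponents between $-\Delta$ and $M\Delta$ occur in the $x_j\phi$, and clearing denominators gives $\phi_k$.

\emph{Step 2: divisibility.} For $f\in\Phi$, let $Z_f$ be the smallest subspace of $\F^{1\times n}$ that contains $f$ and satisfies
\begin{align}
g\in\Phi\cap Z_f,\ h\in\Phi,\ gm\mid hm\ \Longrightarrow\ h\in Z_f.
\label{eq_closed}
\end{align}
We claim that, for $\tau$ large enough,
\begin{align}
Z_f\cap W_k=\F f\qquad\text{for }f\in\Phi_k.
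\label{eq_incr}
\end{align}
Adding one row at a time gives a basis $h_1=f,h_2,\dots$ of $Z_f$ drawn from $\Phi$. Here $h_{j+1}m$ is divisible by $gm$ for some $g\in\Phi$ in the span of $h_1,\dots,h_j$. Let $\delta$ be the product of the nonzero $n\times n$ minors of $\Phi$. Then $\delta g$ is a polynomial combination of $h_1,\dots,h_j$, and induction gives $fm\mid\delta^{j-1}h_jm$.

If (\ref{eq_incr}) fails, Cramer's rule gives a row $h\notin\F f$ that is a combination of the $h_j$, and also of $x_1,\dots,x_{n_k}$, with bounded polynomial coefficients. The first expression shows that $\delta^nhm=c\,fm$ for a polynomial $c$. The second bounds $\deg hm-\deg fm$ from above, so $c$ is bounded. The bounded nonzero row $\delta^nh-cf$ then vanishes at $m$. This is excluded once $\tau$ exceeds the bound on its degree.

For $f\in\Phi_k$ and each $g\in\Phi\cap(Z_f+W_k)$ with $g\notin Z_f$, choose a bounded polynomial row $g_f\in W_k$ such that
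\begin{align}
g_f-cg\in Z_f\quad\text{for a nonzero polynomial }c.
\label{eq_aux}
\end{align}
Then $g_f\notin\F f$. If $g_f\in W_{k-1}+\F f$, subtract a multiple of $f$ and clear denominators. We may thus assume that either $g_f\in W_{k-1}\setminus\{0\}$, or $f$ and $g_f$ are independent modulo $W_{k-1}$.

Let $\Psi$ consist of $\Phi$ and all rows $g_f$. None of the bounds in Steps 1 and 2 depends on $\tau$. Fix $\tau$ above all of them. Then (\ref{eq_incr}) holds and no row of $\Psi$ vanishes at $m$.

\emph{Step 3: exceptional primes.} Call a prime \emph{exceptional} if it equals $s$ or divides a nonzero $n\times n$ minor of $\Psi$. At any other prime $\pi$, each basis drawn from $\Psi$ is an $\Oc_\pi$-basis of $\Oc_\pi^{1\times n}$. The coefficients of rows of $\Psi$ in such a basis are zero or units of $\Oc_\pi$.

Call a pair $(y,\rho)$, with $y\in\R[s]^n$ and $0\ne\rho\in\R[s]$, \emph{safe} if every polynomial vector $y'\equiv y\pmod\rho$ has two properties. First, no row of $\Psi$ vanishes at $y'$. Second, $v_\pi(gy')\le v_\pi(hy')$ for all primes $\pi\mid\rho$ and all $g,h\in\Phi$ with $gm\mid hm$.

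For each exceptional $\pi$, apply Lemma~\ref{lem_gap} to $\Psi$ and $m$, and scale by a power of $\pi$. This gives $y_\pi\in\Oc_\pi^n$ such that the values $v_\pi(hy_\pi)$, $h\in\Psi$, are ordered as for $m$ and lie in $[0,E]$, with $E$ bounded. Let $\rho_0$ be the product of the $\pi^{E+1}$. The Chinese remainder theorem gives a bounded $m^0$ with $m^0\equiv y_\pi\pmod{\pi^{E+1}}$ for all exceptional $\pi$. The pair $(m^0,\rho_0)$ is safe.

For $k=1,\dots,\kappa$ we now construct bounded safe pairs $(m^k,\rho_k)$ with $\rho_{k-1}\mid\rho_k$ and the following property: the polynomials $fm^k$, $f\in\Phi\cap W_k$, have their degrees ordered as for $m$, and all their prime factors divide $\rho_k$. The vector $m'=m^\kappa$ then proves the lemma.

\emph{Step 4: the values on $W_k$.} For real parameters $c_j$, put
\[
y=m^{k-1}+\rho_{k-1}\Big(s^\sigma\phi_k+\sum_{j>n_{k-1}}c_jb_j\Big).
\]
Rows in $W_{k-1}$ take the same values at $y$ as at $m^{k-1}$. Take a bounded $\sigma$ so large that, for all $c=(c_j)$ and $f\in\Phi_k$, the term $\rho_{k-1}s^\sigma f\phi_k$ has higher degree than the other terms of $fy$ and than all $gm^{k-1}$, $g\in\Phi$. By (\ref{eq_phi}), the degrees of $fy$, $f\in\Phi\cap W_k$, are then ordered as required.

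We choose $c$ such that, for $f\in\Phi_k$, every common complex root of $fy$ and any $g_fy$ is a root of $\rho_{k-1}$. At a point $\lambda$ with $\rho_{k-1}(\lambda)\ne0$, independent rows of $\Psi$ remain independent. Moreover, the $b_j(\lambda)$, $j>n_{k-1}$, span the common kernel of $x_1(\lambda),\dots,x_{n_{k-1}}(\lambda)$. Since $f\notin W_{k-1}$, the equation $(fy)(\lambda)=0$ defines an affine hyperplane in the complex parameter space.

If $g_f\in W_{k-1}$, then $g_fy=g_fm^{k-1}$ is nonzero and does not depend on $c$. Its roots exclude finitely many hyperplanes. Otherwise, the equations $(fy)(\lambda)=(g_fy)(\lambda)=0$ define an affine subspace of codimension two for each $\lambda$. The union of this algebraic one-parameter family lies in a proper algebraic subset of the parameter space. Real points are Zariski dense, so a suitable real $c$ exists.

\emph{Step 5: the new primes.} Let $\pi\nmid\rho_{k-1}$ be a prime that divides $fy$ for some $f\in\Phi_k$. Fix one such $f$ and put $a_\pi=v_\pi(fy)$. We construct $y_\pi\in\Oc_\pi^n$ with $W_k(y_\pi-y)=0$ and
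\begin{align}
v_\pi(gy_\pi)=\begin{cases}a_\pi,&g\in\Phi\cap Z_f,\\0,&g\in\Phi\setminus Z_f.\end{cases}
\label{eq_pattern}
\end{align}
By (\ref{eq_incr}), there is a basis drawn from $\Phi$ that is a disjoint union $J_1\cup J_2\cup J_3$, where $J_1\ni f$ is a basis of $W_k$ and $\{f\}\cup J_2$ is a basis of $Z_f$. With real parameters $\gamma_h$, define $y_\pi$ by
\[
hy_\pi=\begin{cases}hy,&h\in J_1,\\ \gamma_h\,fy,&h\in J_2,\\ \gamma_h,&h\in J_3.\end{cases}
\]
There are three cases for $g\in\Phi$.
\begin{itemize}
\item If $g\in Z_f$, then $gy_\pi/(fy)\in\Oc_\pi$, and its residue modulo $\pi$ is a nonzero affine function of $\gamma$.
\item If $g\notin Z_f+W_k$, then $g$ has a unit coefficient on $J_3$. So the residue of $gy_\pi$ is a nonzero affine function of $\gamma$.
\item Otherwise, (\ref{eq_aux}) applies. The row $g_f-cg$ is an $\Oc_\pi$-combination of $\{f\}\cup J_2$, so $c\,gy_\pi\equiv g_fy_\pi=g_fy\pmod\pi$. By Step 4 this residue is nonzero, and hence $v_\pi(gy_\pi)=0$.
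\end{itemize}
A real $\gamma$ at which none of these affine functions vanishes gives (\ref{eq_pattern}).

The difference $y_\pi-y$ is an $\Oc_\pi$-combination of the $b_j$ with $j>n_k$, and $\rho_{k-1}$ is a unit of $\Oc_\pi$. The product of the $\pi^{a_\pi+1}$ over all new primes is bounded, because $y$ is. By the Chinese remainder theorem, there are bounded polynomials $u_j$ such that
\[
m^k=y+\rho_{k-1}\sum_{j>n_k}u_jb_j
\]
is congruent to $y_\pi$ modulo $\pi^{a_\pi+1}$ for each new prime. Put $\rho_k=\rho_{k-1}\prod_\pi\pi^{a_\pi+1}$.

The pair $(m^k,\rho_k)$ is safe. Indeed, $m^k\equiv m^{k-1}\pmod{\rho_{k-1}}$, and at the new primes the required inequalities follow from (\ref{eq_pattern}) and (\ref{eq_closed}). Rows in $W_k$ take the same values at $m^k$ as at $y$. So the degrees on $\Phi\cap W_k$ are ordered correctly and all prime factors of these values divide $\rho_k$. This completes the construction.
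\end{proof}

We can now prove statement 4. Its condition is necessary by statement 1. Conversely, suppose that (\ref{eq_U}) and (\ref{eq_K}) hold and entailment fails. By statement 1 and Lemma~\ref{lem_test}, there is a counterexample $\Sigma_{m,\nu}$ with $s^{-\nu}m\in\Mc_0^a\setminus\Mc_0^g$. Put $e=s^\nu$.

By B\'ezout's identity, the divisibility condition of Lemma~\ref{lem_test} for $\con_i$ holds if and only if, for each row $g$ of $Q_i$, there are polynomials $u_{i,g,h}$ with
\begin{align}
gm=\sum_h u_{i,g,h},\qquad hm\mid u_{i,g,h},
\label{eq_bezout}
\end{align}
where $h$ runs over the rows of $R_i$. Choose such polynomials for $1\le i\le N$. The vector $(m,e,u)$ then has the following properties:
\begin{itemize}
\item $m\ne0$ and $\deg m<\deg e$;
\item (\ref{eq_bezout}) holds for all $i\ge1$;
\item (\ref{eq_chain}) holds with $\nu=\deg e$ for all $i\ge1$ with $R_im=0$;
\item $R_0m=0$ and $\deg P_0^am\le\deg e$;
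\item $Q_0m\ne0$ or $\deg P_0^gm>\deg e$.
\end{itemize}
Multiply both sides of each degree comparison by a common denominator of the matrices $P_i^a$ and $P_i^g$. The properties then involve a finite set $\Phi$ of polynomial rows. By Lemma~\ref{lem_inv}, the number, length, and degrees of these rows are bounded in terms of $N$ and the dimensions.

Lemma~\ref{lem_small} preserves all the listed properties. It gives a polynomial vector $(m',e',u')$ whose degree is at most a computable number $\beta$. By Lemma~\ref{lem_test}, the chain $\Sigma_{m',\deg e'}$ is a counterexample of length at most $\beta$.

Finally, let the system matrices be over $\Q$. For each fixed $\nu\le\beta$, Lemma~\ref{lem_test} expresses the existence of a counterexample $\Sigma_{m,\nu}$ as a first-order sentence over the real field in the coefficients of $m$. Such sentences are decidable \cite{tarski}. Together with statement 3, this decides entailment.

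\end{document}
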